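# Identification and Estimation in Generalized Bivariate Probit Models with One Covariate and No Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a bivariate threshold crossing model with a dummy endogenous regressor, a known one-parameter copula family and unknown marginals needs an excluded instrument. Han and Lee (2019) conjecture that it does, even when a covariate has large support. We show that the answer depends on the tails of the outcome error.

With the Gaussian copula and one exogenous covariate supported on the real line, the model is identified without an instrument unless both tails decay at least doubly exponentially. This threshold is sharp. The first stage is nonparametric, and the treatment coefficient may be any bounded continuous function of the covariate. A sufficiently heavy tail also gives identification for every smooth family in the stochastic ordering class of Han and Vytlacil (2017). For the Frank, Plackett, Clayton and Gumbel families, a tail heavier than exponential is enough.

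For a constant coefficient, we give an estimator that is root-$n$ normal under these tail conditions, smoothness and an explicit rank condition. If the data come from a bivariate probit model, its rate is $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/6}$, according to two explicit equalities among the parameters. When the covariate has finite moments, knowledge of normality cannot improve these rates.

## 1 Introduction

The aim of this paper is to determine when the effect of a binary treatment on a binary outcome can be recovered without an instrument in a copula generalization of the bivariate probit model. The simplest version of the model is

$$
Y=\mathbf 1[X+\delta D-\varepsilon\ge0],\qquad D=\mathbf 1[g(X)-\nu\ge0]. \tag{1.1}
$$

Here $X$ is a scalar exogenous covariate. The copula of $(\varepsilon,\nu)$ belongs to a known family with an unknown scalar parameter $\rho$, and the marginal distributions are unknown. No variable shifts $D$ without also shifting $Y$.

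Wilde (2000) argues that the bivariate probit model needs no exclusion restriction, and applied work has relied on this. Mourifié and Méango (2014) and Han and Lee (2019, hereafter HL19) show that the claim fails with a binary covariate. Han and Vytlacil (2017, hereafter HV17) prove identification with unknown marginals when an instrument is available.

For a continuous covariate and no instrument, HL19 compute a nearly normal distribution under which identification appears to fail. They draw two conclusions, which they state without a formal derivation. One is that the bivariate probit model is at best weakly identified. The other is that the model with unknown marginals is not identified, even if the covariate has large support. We settle both questions, in four steps.

First, we prove identification without an instrument when $X$ has full support. For the Gaussian copula, the only further requirement is

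$$
E\exp\big(e^{c|\varepsilon|}\big)=\infty\quad\text{for every }c>0. \tag{1.2}
$$

The normal, logistic, Student and extreme value distributions satisfy (1.2), as do finite normal mixtures. The condition is placed on the true distribution only. We give corresponding tail conditions for the stochastic ordering class of HV17, and allow $\delta$ to be a bounded function of $X$.

Second, we show that (1.2) is sharp. At every doubly exponential tail rate, we construct a model with no treatment effect that is observationally equivalent to a model with an exogenous and effective treatment. The failure that HL19 anticipate therefore exists, but under the Gaussian copula it is confined to extremely thin tails.

Third, we estimate the model with a constant coefficient. Identification from tails is usually associated with slow rates (Chamberlain, 1986; Khan and Tamer, 2010). Here the tails serve only to rule out rival parameter values. Under smoothness and a rank condition, a bounded range of $X$ yields root-$n$ estimators of $\delta$, $\rho$ and weighted average treatment effects (ATEs). The rank condition fails exactly when the distribution of $\varepsilon$ solves an explicit differential equation.

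Fourth, we find the optimal rate when the errors are jointly normal. It is $n^{-1/2}$ off one hypersurface in the parameter space. On that hypersurface it is $n^{-1/4}$, except on a set of codimension two where it is $n^{-1/6}$.

Earlier results without instruments use other sources of identification. Freedman and Sekhon (2010) use limiting probabilities in parametric probit systems. The preprint arXiv:2612.27537 builds on their argument to identify sequential probit systems without exclusion restrictions. It also uses analytic continuation to relax support conditions, a device we share. Escanciano, Jacho-Chávez and Lewbel (2016) use first-stage variation that the outcome index does not span, and (1.1) has none. The closest idea is that of D'Haultfœuille and Maurel (2013), who identify a selection model by assuming that selection becomes independent of the covariates for large outcomes. Here the outcome is binary, and the tail reveals the strength of selection.

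Our estimator trades a shift in $X$ against the treatment, as Vytlacil and Yildiz (2007) do with an instrument. Fractional rates under singular information are familiar from Lee and Chesher (1986) and Rotnitzky et al. (2000).

Section 2 treats identification and its failure. Section 3 defines the estimator, Section 4 gives its asymptotic theory, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification and Failure of Identification

### 2.1 The Model and the Implied Curves

In this section the coefficient in (1.1) may be a function $\delta(X)$. Write $F$ for the distribution function of $\varepsilon$ and $q(x)=F_\nu(g(x))$ for the propensity score. The conditional ATE is $ATE(x)=F(x+\delta(x))-F(x)$.

**Assumption 1.** $X$ is independent of $(\varepsilon,\nu)$. The functions $F$ and $F_\nu$ are continuous and strictly increasing on $\mathbb R$. The function $g$ is continuous, and $\delta(\cdot)$ is bounded and continuous.

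**Assumption 2.** The copula of $(\varepsilon,\nu)$ is $C(u,v;\rho)$ for some $\rho$ in an open interval $\Omega$. The known function $C$ is twice continuously differentiable on $(0,1)^2\times\Omega$, with $C_{uv}>0$ and $C_\rho>0$.

**Assumption 3.** The support of $X$ is $\mathbb R$.

Subscripts on $C$ denote partial derivatives. Assumption 2 implies $0<C_u<1$. It holds for the Gaussian, Frank, Plackett, Clayton ($\rho>0$) and Gumbel ($\rho>1$) families. We index the Plackett family by its log odds ratio.

A *structure* is a list $(\rho,F,\delta,q)$ arising under Assumptions 1 and 2. It is *identified* if no other structure in the same copula family gives the same distribution of $(Y,D)$ given $X$.

The data reveal $q(x)$ and $p_{yd}(x)=\Pr[Y=y,D=d\mid X=x]$. For each trial value $t\in\Omega$, there are unique $R_1(x;t),R_0(x;t)\in(0,1)$ with

$$
C(R_1,q(x);t)=p_{11}(x),\qquad R_0-C(R_0,q(x);t)=p_{10}(x). \tag{2.1}
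$$

These are the potential outcome probabilities that one would report after fixing the dependence parameter at $t$, as in the sensitivity analysis of Altonji, Elder and Taber (2005). At the true value,

$$
R_0(x;\rho)=F(x),\qquad R_1(x;\rho)=F(x+\delta(x)).
$$

Hence identifying $\rho$ identifies the structure. Define $B_1=C_\rho/C_u$ and $B_0=C_\rho/(1-C_u)$. Differentiating (2.1) gives

$$
\partial_tR_1=-B_1(R_1,q;t)<0,\qquad \partial_tR_0=B_0(R_0,q;t)>0. \tag{2.2}
$$

### 2.2 Identification without Exclusion Restrictions

We use the stochastic ordering of HV17 in the form stated by HL19.

**Definition 2.1.** The family is *stochastically ordered* if, for all $s<t$ and all $u$, the solution $\psi(u,v)$ of $C_v(\psi,v;t)=C_v(u,v;s)$ is strictly increasing in $v$.

For a compact interval $K\subset\Omega$, let

$$
H_K(u)=\int_{1/2}^u\frac{dz}{\min_{t\in K}C_\rho(z,1/2;t)}.
$$

**Theorem 2.1.** *Suppose Assumptions 1–3 hold and the family is stochastically ordered. The structure is identified if, for every compact interval $K\subset\Omega$,*

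$$
\liminf_{|x|\to\infty}\frac{|H_K(F(x))|}{|x|}=0.
$$

Each $H_K$ is finite on $(0,1)$, and countably many $K$ suffice. The condition therefore holds whenever one tail of $F$ decays slowly enough. For the common families we can be much more precise.

**Theorem 2.2.** *Suppose Assumptions 1–3 hold. The structure is identified in each of the following cases.*

*(i) The family is Gaussian and (1.2) holds.*

*(ii) The family is Frank, Plackett, Clayton or Gumbel, and $Ee^{c|\varepsilon|}=\infty$ for every $c>0$.*

*(iii) The family is Frank or Plackett, $\delta$ is known to be constant, and $Ee^{c\varepsilon}<\infty$ either for every $c>0$ or for every $c<0$.*

We say that *a tail condition holds* if the family and $F$ satisfy the hypothesis of Theorem 2.1 or of one part of Theorem 2.2. These conditions concern observable features of the data, because $\Pr[Y=1\mid X=x]$ lies between two fixed translates of $F(x)$.

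The idea of the proof is as follows. By (2.2), a false value $t$ moves the two implied curves in opposite directions. A bounded treatment coefficient can absorb only a bounded horizontal displacement. The rival can therefore survive only if $F$ is steep enough to turn a bounded horizontal displacement into the required vertical one.

For the Gaussian family, put $a=\Phi^{-1}\circ F$. We show that an observationally equivalent structure with parameter $t$ forces, for some $m>0$,

$$
a(x+m)-a(x-m)\ \ge\ \frac{(t-\rho)^2}{16}\,|a(x)|\qquad\text{for all }x. \tag{2.3}
$$

Thus the normal score must grow exponentially in both directions. Under normality it grows linearly.

The next result returns to the specification of HL19, with the instrument removed.

**Corollary 2.1.** *Let $Y=\mathbf 1[X_1+X_2'\beta+\delta D\ge\varepsilon]$ and $D=\mathbf 1[X_1+X_2'\alpha\ge\nu]$, with constant $\delta$ and $(X_1,X_2)$ independent of the errors. Suppose the errors satisfy Assumptions 1 and 2 and a tail condition holds. Suppose also that $X_1$ has support $\mathbb R$ given $X_2$, and that $X_2$ is not confined to a proper affine subspace. Then $(\alpha,\beta,\delta,\rho,F,F_\nu)$ is identified.*

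The vector $X_2$ may be discrete or absent, and $\alpha=\beta$ is allowed. If exogeneity holds only given controls $W$, the theorems apply conditionally, and the whole structure may depend on $W$.

Large support can be dropped when the true structure is analytic. Rival structures need not be analytic.

**Corollary 2.2.** *Suppose Assumptions 1 and 2 and a tail condition hold, and $\delta$ is known to be a constant with $|\delta|\le\bar d$. Suppose the true $F$ and $q$ are real analytic on $\mathbb R$, and each copula in the family is real analytic on $(0,1)^2$. If the support of $X$ contains an interval longer than $\bar d$, then $\delta$, $\rho$ and $ATE(x)$ on that interval are identified.*

### 2.3 The Failures of Identification

Some restriction on $F$ is needed for every family.

**Theorem 2.3.** *Let Assumptions 2 and 3 hold.*

*(i) For any $\rho^*<\rho$, there are observationally equivalent structures $(\rho,F,0,q)$ and $(\rho^*,F^*,1,q)$ with $q\equiv1/2$.*

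*(ii) For the Gaussian and Frank families with $\rho>\rho^*=0$, such a pair also exists with $g(x)=x$, $F_\nu=F$ and smooth positive marginal densities. In the Gaussian case,*

$$
\lim_{x\to\infty}\frac1x\log\log\frac1{\Pr[|\varepsilon|>x]}=\log\frac{1+\rho}{1-\rho}. \tag{2.4}
$$

*(iii) For the Plackett family, let $\rho>0$ and let $q$ be continuous and nondecreasing with values in $(0,1)$. The structure with independent errors, standard logistic $F^*$ and $\delta^*=\rho$ is observationally equivalent to one with parameter $\rho$ and $\delta=0$.*

The right side of (2.4) takes every positive value. Hence "for every $c>0$" in (1.2) cannot be replaced by any single $c$. Parts (ii) and (iii) also show that the exponential case left out of Theorem 2.2 is a real exception for the Frank and Plackett families.

The numerical example of HL19 compares independence with perfect dependence. Inequality (2.3) also holds for this boundary rival (Appendix A.2). An exact version of their example on the whole line must therefore have at least doubly exponential tails, however close to normal it looks in the center.

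Part (iii) also shows that the family must be known. An exogenous logit model is identified within the Gaussian family. Yet a Plackett copula reproduces its data with no treatment effect at all.

## 3 Minimum Distance Estimation

From now on $\delta$ is constant. Let $\theta_0=(\delta,\rho)$ be interior to $\Theta=[-\bar d,\bar d]\times K$, where $K\subset\Omega$ is a compact interval. The next two assumptions replace Assumption 3.

**Assumption 4.** The sample is i.i.d. The covariate has a positive and locally Lipschitz density $\pi$ on an open interval $\mathcal X$. The function $q$ is locally Lipschitz, and $F$ has a positive continuous density $f$.

**Assumption 5.** Either $\mathcal X=\mathbb R$, or $\mathcal X$ is longer than $2\bar d$ and the analyticity conditions of Corollary 2.2 hold.

Let $I=\{x:[x-\bar d,x+\bar d]\subset\mathcal X\}$. Choose $\omega_1,\omega_2,\ldots\in C_c^\infty(I)$ such that no nonzero continuous function on $I$ is orthogonal to all of them. Put $\omega=(\omega_1,\ldots,\omega_J)'$ and $A_j=\Phi^{-1}(R_j)$, and define

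$$
M(d,t)=\int\omega(x)\{A_1(x-d;t)-A_0(x;t)\}\,dx .
$$

Then $M(\theta_0)=0$.

Let $O=(YD,\,Y(1-D),\,D)'$ and $p(x)=E[O\mid X=x]$. By (2.1), $A_j(x;t)=a_j(p(x),t)$ for known, twice continuously differentiable functions $a_j$.

Divide the line into bins of width $n^{-1/3}$, and let $\hat p(x)$ be the sample mean of $O$ in the bin containing $x$. Replacing $p$ by $\hat p$ gives $\hat R_j$, $\hat A_j$ and $\hat M$. In a bin with an empty cell, set $\hat R_j=1/2$. The estimator is

$$
\hat\theta=(\hat\delta,\hat\rho)\in\arg\min_{\theta\in\Theta}|\hat M(\theta)|^2 .
$$

For a weight $w\in C_c^1(\mathcal X)$, we estimate $\tau=\int w(x)ATE(x)\,dx$ by

$$
\hat\tau=\int w(x)\{\hat R_1(x;\hat\rho)-\hat R_0(x;\hat\rho)\}\,dx .
$$

The number $J$ is fixed as $n$ grows, so only a bounded range of $X$ is used.

## 4 Asymptotic Theory

### 4.1 Root-$n$ Normality and the Rank Condition

Define

$$
S(x)=B_1(F(x),q(x-\delta);\rho)+B_0(F(x),q(x);\rho).
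$$

At $\theta_0$, the derivatives of $R_1(x-d;t)-R_0(x;t)$ in $d$ and $t$ are $-f(x)$ and $-S(x)$. The *rank condition* is that $f/S$ is not constant on $\mathbb R$.

**Theorem 4.1.** *Suppose Assumptions 1, 2, 4 and 5 and a tail condition hold.*

*(i) Under the rank condition, for every sufficiently large fixed $J$,*

$$
\sqrt n(\hat\theta-\theta_0)\overset d\to\mathcal N\big(0,\ (\Gamma'\Gamma)^{-1}\Gamma'E[\xi\xi']\Gamma(\Gamma'\Gamma)^{-1}\big),
$$

*where*

$$
\Gamma=-\int\omega(x)\frac{(f(x),S(x))}{\phi(a(x))}dx,\qquad
\xi=\frac{\omega(X+\delta)\nabla a_1'-\omega(X)\nabla a_0'}{\pi(X)}\,(O-p(X)).
$$

*The gradients are taken in $p$ and evaluated at $(p(X),\rho)$. The estimator $\hat\tau$ is jointly root-$n$ normal with $\hat\theta$.*

*(ii) If the rank condition fails and the scores for $\delta$ and $\rho$ are square integrable, the efficient information for each of $\delta$ and $\rho$ is zero.*

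The rank condition is often automatic.

**Proposition 4.1.** *Under Assumptions 1, 2 and 4, the rank condition follows from the tail condition of Theorem 2.1, 2.2(ii) or 2.2(iii). For the Gaussian family it holds whenever $Ee^{c\varepsilon^2}=\infty$ for every $c>0$.*

For example, a Gaussian copula with a logistic or Student outcome error satisfies both the tail and the rank conditions, whatever the first stage.

### 4.2 Convergence Rates under Joint Normality

Normal errors lie on the boundary of Proposition 4.1. Suppose the data come from a bivariate probit model, so that the copula is Gaussian and

$$
F(x)=\Phi(\beta_0+\beta_1x),\qquad q(x)=\Phi(\alpha_0+\alpha_1x),\qquad\beta_1>0.
$$

Define

$$
k=\begin{cases}
1,&\alpha_1\ne\rho\beta_1,\\
2,&\alpha_1=\rho\beta_1\ \text{ and }\ \alpha_0\ne\rho(\beta_0+\beta_1\delta/2),\\
3,&\alpha_1=\rho\beta_1\ \text{ and }\ \alpha_0=\rho(\beta_0+\beta_1\delta/2).
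\end{cases}
$$

**Theorem 4.2.** *In this model, suppose Assumptions 4 and 5 hold.*

*(i) The rank condition holds if and only if $k=1$.*

*(ii) For every sufficiently large fixed $J$, $\hat\theta-\theta_0=O_p(n^{-1/(2k)})$.*

*(iii) Suppose all moments of $X$ are finite. There are $c>0$ and bivariate probit models whose values of $\delta$ and $\rho$ each differ from the true values by at least $cn^{-1/(2k)}$, and whose sample distributions are, for large $n$, within total variation distance $1/2$ of the true one.*

By (iii), no estimator of $\delta$ or $\rho$ has error $o_p(n^{-1/(2k)})$ under both sequences of distributions. This includes estimators that impose normality. The estimator in (ii) uses neither normality of the marginals nor the value of $k$.

Positive information can still be small. At $\delta=\rho=0$, with $b=\Phi^{-1}(q(x))$,

$$
\frac{S(x)}{f(x)}\ \propto\ \frac{\phi(b)}{\Phi(b)\Phi(-b)}\ \propto\ 1+\Big(\frac2\pi-\frac12\Big)b^2+O(b^4).
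$$

The coefficient of $b^2$ is about $0.14$. The ratio is thus nearly constant when the propensity score stays near one half. This accords with the near-equivalence that HL19 find numerically.

## 5 Conclusions

In the Gaussian copula model with unknown marginals, one covariate with full support does the identifying work of an instrument, unless both tails of the outcome error are at least doubly exponential. With a constant coefficient, smoothness and a rank condition give root-$n$ estimation. Under joint normality, slower rates arise only on an explicit hypersurface.

Two cautions apply in practice. The copula family carries the identification, and a wrong family can turn a zero effect into a positive one. Precision can also be poor when the propensity score varies little.

Our limit theory is pointwise, and the required $J$ depends on the true structure. We have not determined sharp thresholds for the Clayton and Gumbel families, or rates of estimation when $\delta$ varies with $X$.

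## References

Altonji, J., T. Elder and C. Taber (2005). Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *Journal of Political Economy* 113, 151–184.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29, 213–224.

Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 561–589.

Freedman, D. and J. Sekhon (2010). Endogeneity in probit response models. *Political Analysis* 18, 138–150.

Han, S. and S. Lee (2019). Estimation in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Applied Econometrics* 34. arXiv:1808.05792.

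Han, S. and E. Vytlacil (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics* 199, 63–73.

*Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions* (2026). Preprint, arXiv:2612.27537.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Lee, L.-F. and A. Chesher (1986). Specification testing when score test statistics are identically zero. *Journal of Econometrics* 31, 121–149.

Mourifié, I. and R. Méango (2014). A note on the identification in two equations probit model with dummy endogenous regressor. *Economics Letters* 125, 360–363.

Newey, W. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Rotnitzky, A., D. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

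Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24, 130–132.

Vytlacil, E. and N. Yildiz (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75, 757–779.

Wilde, J. (2000). Identification of multiple equation probit models with endogenous dummy regressors. *Economics Letters* 69, 309–312.

# Appendix

## A Proofs of Results in Section 2

Let $\lambda(z)=\phi(z)/\Phi(z)$. We use the standard facts that $\lambda(z)>\max(-z,0)$, $\lambda'<0$ and $\lambda''>0$ on $\mathbb R$ (Sampford, 1953).

For the Gaussian family, put $\sigma_t=\sqrt{1-t^2}$ and $z=(\Phi^{-1}(v)-t\Phi^{-1}(u))/\sigma_t$. Then $C_u=\Phi(z)$ and $C_\rho=\phi(\Phi^{-1}(u))\phi(z)/\sigma_t$. With $b=\Phi^{-1}(q(x))$, equation (2.2) becomes

$$
\partial_tA_1=-\frac{\lambda(Z_1)}{\sigma_t},\qquad
\partial_tA_0=\frac{\lambda(-Z_0)}{\sigma_t},\qquad
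Z_j=\frac{b-tA_j}{\sigma_t}. \tag{A.1}
$$

### A.1 Two Lemmas

The first lemma confines the implied curves. The second bounds their speed from below.

**Lemma A.1.** *Let $t\ne\rho$, and suppose one of the following holds.*

*(a) Some structure with parameter $t$ gives the true cell probabilities at every $x\in\mathbb R$.*

*(b) The coefficient $\delta$ is constant and, for some $d$, $R_1(x-d;t)=R_0(x;t)$ for all $x\in\mathbb R$.*

*Then there is $m>0$ such that*

$$
F(x-m)\le R_j(x;s)\le F(x+m) \tag{A.2}
$$

*for all $x$, both $j$, and all $s$ between $\rho$ and $t$. In case (b), $d\ne\delta$.*

*Proof.* By (2.2), it suffices to consider $s=\rho$ and $s=t$. The first is immediate because $\delta$ is bounded.

(a) Let $(t,F^*,\delta^*,q)$ be the rival, with $|\delta|,|\delta^*|\le m_0$. Suppose $t>\rho$. Then $F^*(x)=R_0(x;t)>F(x)$ and $R_1(x;t)<R_1(x;\rho)$. Since $R_1(x;t)=F^*(x+\delta^*(x))$,

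$$
F(x-m_0)<F^*(x-m_0)\le R_1(x;t)<F(x+m_0).
$$

Replacing $x$ by $x+m_0$ gives $F(x)<R_0(x;t)<F(x+2m_0)$. If $t<\rho$, use instead

$$
F(x-m_0)<R_1(x;t)\le F^*(x+m_0)<F(x+m_0).
$$

In both cases $m=2m_0$ works.

(b) By (2.2), the common value $R_0(x;t)=R_1(x-d;t)$ lies strictly between $F(x)$ and $F(x+\delta-d)$. Hence $d\ne\delta$, and $R_1(x;t)$ lies between $F(x+d)$ and $F(x+\delta)$. Take $m=|\delta|+|d|$. ∎

**Lemma A.2.** *Let $K\subset\Omega$ be a compact interval. Take $H=H_K$ for a stochastically ordered family, or $H=\operatorname{logit}$ for the Frank, Plackett, Clayton and Gumbel families, or $H=\Phi^{-1}$ for the Gaussian family. There are $c>0$ and $L\ge0$ such that, for all $u_0,u_1,v$ and all $t\in K$,*

$$
H'(u_1)B_1(u_1,v;t)+H'(u_0)B_0(u_0,v;t)\ \ge\ c-L|H(u_1)-H(u_0)|. \tag{A.3}
$$

*For the Frank and Plackett families with $H=\operatorname{logit}$, both terms on the left are also bounded above.*

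*Proof.* **Stochastically ordered families.** Fix $s<t$ and $u$. Define $u_1(v)$ and $u_0(v)$ by

$$
C(u_1,v;t)=C(u,v;s),\qquad u_0-C(u_0,v;t)=u-C(u,v;s).
$$

For any $u^*$, let $N(v)=C(u^*,v;t)-C(u,v;s)$. Its derivative has the sign of $u^*-\psi(u,v)$. So $N$ first strictly increases and then strictly decreases, where either phase may be absent. Also $N(0)=0$ and $N(1)=u^*-u$.

If $u^*=u_1(v)$, then $N(v)=N(0)$, so $N\le0$ on $(v,1)$. If $u^*=u_0(v)$, then $N(v)=N(1)$, so $N\ge N(1)$ on $(v,1)$. These inequalities say that $u_1(\cdot)$ and $u_0(\cdot)$ are nondecreasing.

Both functions equal $u$ at $t=s$. Differentiating in $t$ there shows that $B_1$ is nonincreasing in $v$ and $B_0$ is nondecreasing in $v$. Hence $B_1(u,v;t)\ge C_\rho(u,1/2;t)$ for $v\le1/2$, and $B_0(u,v;t)\ge C_\rho(u,1/2;t)$ for $v\ge1/2$. This gives (A.3) with $c=1$ and $L=0$.

**Reduction for the named families.** It suffices to show, uniformly on $K$, that

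$$
H'C_\rho\ge c\,C_u(1-C_u),\qquad |C_{uu}|\le L_0H'. \tag{A.4}
$$

Indeed, the first bound makes the left side of (A.3) at least $c\{1-C_u(u_1,v)+C_u(u_0,v)\}$. The second then gives (A.3) with $L=cL_0$. The upper bounds follow if the first inequality in (A.4) also holds in reverse with another constant.

**Gaussian.** We have $H'C_\rho/\{C_u(1-C_u)\}=\{\lambda(z)+\lambda(-z)\}/\sigma_t\ge\lambda(0)$. Also $|C_{uu}|/H'=|t|\phi(z)/\sigma_t$ is bounded.

**Plackett.** The density is smooth and positive on $[0,1]^2\times K$. So $C_{uu}$ is bounded, $C_u\asymp v$ and $1-C_u\asymp1-v$. Each of the four quadrant probabilities $P_{ij}$ is comparable to the product of its margins. Differentiating the log odds ratio gives

$$
C_\rho=\Big(\sum_{i,j}P_{ij}^{-1}\Big)^{-1}\asymp u(1-u)v(1-v).
$$

This yields (A.4) and the reverse bound.

**Frank.** Here

$$
\operatorname{logit}C_u=h(v,t)-tu,\qquad h(v,t)=\log\frac{1-e^{-tv}}{e^{-tv}-e^{-t}}, \tag{A.5}
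$$

extended smoothly to $t=0$. Put $W(u)=C_u(1-C_u)$. Then $|C_{uu}|\le|t|/4$, $|(\log W)'|\le|t|$ and $C_{u\rho}=W(u)(h_t-u)$. The last function integrates to zero over $(0,1)$, which determines $h_t$. Substituting,

$$
C_\rho=\frac{\int_0^u\int_u^1W(y)W(y')(y'-y)\,dy'\,dy}{\int_0^1W}.
$$

This lies within a factor $e^{2|t|}$ of $W(u)u(1-u)/2$, which gives both bounds.

**Clayton.** Put $y=(C/u)^t$, $z=(C/v)^t$ and $r=C^t$. Then $y+z=1+r$, $1-z=y(1-u^t)$ and $C_u=yC/u=y^{1+1/t}$. Differentiation gives

$$
t^2C_\rho/C=r\log r-y\log y-z\log z=\int_0^{1-y}\!\!\int_0^{1-z}\frac{ds\,ds'}{r+s+s'}\ge(1-y)(1-z).
$$

Since $1-C_u\le(1+1/t)(1-y)$,

$$
C_\rho\ge\frac{u(1-u^t)}{t(1+t)}\,C_u(1-C_u).
$$

Now use $1-u^t\ge\min(1,t)(1-u)$. The second bound follows from $u|C_{uu}|=(1+t)C_u(1-y)$.

**Gumbel.** Put $\ell=-\log u$, $r=-\log C$ and $y=(\ell/r)^t$. Then $C_u=e^{\ell-r}y^{1-1/t}=Cry/(u\ell)$, and

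$$
t^2C_\rho=Cr\{-y\log y-(1-y)\log(1-y)\}\ge2Cry(1-y)=2u\ell C_u(1-y).
$$

The first bound follows once we show $(1-u)(1-C_u)\le3\ell(1-y)$. Note that $1-u\le\min(1,\ell)$, which settles the case $y\le1/2$. If $y>1/2$, then $r\le2\ell$ and

$$
1-C_u\le(r-\ell)+(1-y^{1-1/t})\le(r+1)(1-y)\le(2\ell+1)(1-y),
$$

which settles the other case. Finally,

$$
u|C_{uu}|=C_u\{1-y^{1-1/t}+(t-1)(1-y)/\ell\},
$$

so $u(1-u)|C_{uu}|\le t$. ∎

### A.2 Proof of Theorems 2.1 and 2.2

We show that a tail condition rules out cases (a) and (b) of Lemma A.1. For Theorem 2.2(iii) only case (b) is needed, because a rival with a constant coefficient falls under (b).

Suppose instead that one of the cases holds. Let $\Delta=|t-\rho|$, let $K$ be the closed interval between $\rho$ and $t$, and put

$$
\eta(x)=H(F(x+m))-H(F(x-m)).
$$

By (A.2), the two monotone functions $s\mapsto H(R_j(x;s))$ stay in one interval of length $\eta(x)$ as $s$ ranges over $K$. Their total variations therefore sum to at most $2\eta(x)$.

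**Theorems 2.1 and 2.2(ii).** Integrating (A.3) along (2.2) gives $2\eta\ge\Delta(c-L\eta)$. Hence $\eta(x)\ge c\Delta/(2+L\Delta)$ for all $x$. Summing along a progression with step $2m$ gives

$$
\liminf_{|x|\to\infty}|H(F(x))|/|x|>0. \tag{A.6}
$$

For $H=H_K$, this contradicts the hypothesis of Theorem 2.1. For $H=\operatorname{logit}$, it gives $Ee^{c'|\varepsilon|}<\infty$ for some $c'>0$, contrary to Theorem 2.2(ii).

**Theorem 2.2(i).** Take $H=\Phi^{-1}$. By (A.1), $\lambda(z)\ge(-z)_+$ and $\sigma_s\le1$,

$$
|\partial_sA_1|+|\partial_sA_0|\ \ge\ (sA_1-b)_++(b-sA_0)_+\ \ge\ |b-sa(x)|-\eta(x).
$$

The last step uses $|s|\le1$ and $|A_j(x;s)-a(x)|\le\eta(x)$. Whatever the value of $b$,

$$
\int_K|b-sa(x)|\,ds\ge\Delta^2|a(x)|/4.
$$

Since $\Delta\le2$, integration gives $2\eta\ge\Delta^2|a(x)|/4-2\eta$. This is (2.3).

For large $x$, (2.3) implies

$$
a(x+2m)\ge(1+\Delta^2/16)\,a(x),\qquad |a(-x-2m)|\ge(1+\Delta^2/16)\,|a(-x)|.
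$$

So $|a(x)|\ge e^{c|x|}$ for some $c>0$ and all large $|x|$. Hence $\Pr[|\varepsilon|>x]\le2\exp(-e^{2cx}/2)$ eventually, and $E\exp(e^{c|\varepsilon|})<\infty$. This contradicts (1.2).

The argument also covers a perfectly positively dependent rival. Its curves are $R_1=p_{11}$ and $R_0=q+p_{10}$. By the Fréchet bound, they lie below $R_1(x;s)$ and above $R_0(x;s)$, respectively, for every $s<1$. The proof of Lemma A.1 applies unchanged, and (2.3) follows with $t=1$.

**Theorem 2.2(iii).** By the upper bounds in Lemma A.2, $|\operatorname{logit}R_j(x;t)-\operatorname{logit}R_j(x;\rho)|$ is bounded in $x$. Case (b) then gives

$$
\sup_x|\operatorname{logit}F(x+\delta-d)-\operatorname{logit}F(x)|<\infty,
$$

with $d\ne\delta$. Thus $|\operatorname{logit}F(x)|=O(1+|x|)$, and each tail is bounded below by an exponential. It follows that $Ee^{c\varepsilon}=\infty$ for all large $|c|$, a contradiction. ∎

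We record a consequence. If $\delta$ is constant and a tail condition holds, then

$$
R_1(x-d;t)=R_0(x;t)\ \text{ for all }x\in\mathbb R\quad\Longrightarrow\quad(d,t)=(\delta,\rho). \tag{A.7}
$$

Indeed, we have just shown that $t=\rho$, and then $F(x+\delta-d)=F(x)$ forces $d=\delta$.

### A.3 Proof of Corollaries 2.1 and 2.2

For Corollary 2.1, condition on $X_2=x_2$. The tail conditions are invariant to translation, so the theorems apply to $\varepsilon-x_2'\beta$. They identify $\rho$, $\delta$ and the function $x_1\mapsto F(x_1+x_2'\beta)$.

The point where this function equals $1/2$ is $F^{-1}(1/2)-x_2'\beta$. The condition on $X_2$ then identifies $\beta$, and hence $F$. The same argument applied to the propensity score identifies $\alpha$ and $F_\nu$.

For Corollary 2.2, a rival $(d,t)$ satisfies $R_1(x-d;t)=R_0(x;t)$ on a nonempty open interval. Define both sides on $\mathbb R$ from the true structure through (2.1). They are real analytic by the implicit function theorem, so they agree everywhere. Now apply (A.7). ∎

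### A.4 Proof of Theorem 2.3

Let $U$ and $L$ be increasing homeomorphisms of $(0,1)$ with $L(u)<u<U(u)$. Then $N=L^{-1}\circ U$ satisfies $N(u)>u$. Choose $F$ continuous and strictly increasing on $[0,1]$ with $F(1)=N(F(0))$, and extend it by $F(x+1)=N(F(x))$. Since $N$ has no fixed point, $F$ is a distribution function. So is $F^*=L\circ F$, and

$$
F^*(x)=L(F(x)),\qquad F^*(x+1)=U(F(x)). \tag{A.8}
$$

If $U$ and $L$ are smooth diffeomorphisms, both densities can be made smooth and positive. To do so, choose $F$ near $0$, define it near $1$ by the recursion, and join the two pieces with a positive derivative.

(i) Define $U$ and $L$ by

$$
C(U,\tfrac12;\rho^*)=C(u,\tfrac12;\rho),\qquad L-C(L,\tfrac12;\rho^*)=u-C(u,\tfrac12;\rho).
$$

Assumption 2 gives the required properties. By (A.8), the two structures have the same $p_{11}$ and $p_{10}$.

(ii) Take

$$
U(u)=\frac{C(u,u;\rho)}u,\qquad L(u)=\frac{u-C(u,u;\rho)}{1-u}=1-U(1-u),
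$$

where the last equality uses radial symmetry. Since $\rho>0$, we have $L(u)<u<U(u)$.

The value $U(u)$ is the average of $2C_u(y,y;\rho)$ over $y\in(0,u)$. In the Gaussian case, $C_u(y,y;\rho)=\Phi(\sqrt\kappa\,\Phi^{-1}(y))$ with $\kappa=(1-\rho)/(1+\rho)$. In the Frank case, (A.5) shows that its odds are $(1-e^{-\rho y})/(1-e^{-\rho(1-y)})$. Both functions increase strictly from zero. Hence $U$ and $L$ are smooth increasing diffeomorphisms of $(0,1)$.

With $q=F$ and $\delta=0$, the cell probabilities are $p_{11}=qU(F)$ and $p_{10}=(1-q)L(F)$. By (A.8), these are the probabilities of the structure $(0,F^*,1,q)$.

In the Gaussian case,

$$
\Phi(\sqrt\kappa\,\Phi^{-1}(u/2))\le U(u)\le2\Phi(\sqrt\kappa\,\Phi^{-1}(u)).
$$

So $\log U(u)\sim\kappa\log u$ and $L(u)\sim u$ as $u\to0$. From $L(F(x+1))=U(F(x))$ we get $\log F(x+1)\sim\kappa\log F(x)$ as $x\to-\infty$. By radial symmetry, $\kappa\log(1-F(x+1))\sim\log(1-F(x))$ as $x\to\infty$. These two relations give (2.4).

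(iii) Put $F(x)=q(x)F^*(x+\rho)+(1-q(x))F^*(x)$. This is a continuous and strictly increasing distribution function. The table generated by the logit structure has margins $F(x)$ and $q(x)$ and odds ratio $e^\rho$. By the definition of the Plackett copula, it is also the table of $(\rho,F,0,q)$. ∎

## B Proofs of Results in Section 4

### B.1 Linearization and Consistency

The first lemma is a standard linearization in the manner of Newey (1994).

**Lemma B.1.** *On each compact subset of $\mathcal X$, $\sup|\hat p-p|=o_p(1)$ and $\int|\hat p-p|^2=O_p(n^{-2/3})$. For Lipschitz $\gamma$ with compact support in $\mathcal X$,*

$$
\int\gamma'(\hat p-p)\,dx=\frac1n\sum_{i=1}^n\frac{\gamma(X_i)'(O_i-p(X_i))}{\pi(X_i)}+o_p(n^{-1/2}).
$$

*Proof.* Let $h=n^{-1/3}$. There are $O(1/h)$ relevant bins. By Bernstein's inequality, their counts satisfy $N_{\mathcal B}/(nh\pi(x))\to1$ in probability, uniformly over bins $\mathcal B$ and $x\in\mathcal B$.

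The function $p$ is locally Lipschitz. Given the covariates, $\hat p$ therefore has bias $O(h)$ and variance $O(1/(nh))$. This gives the $L^2$ rate. Hoeffding's inequality and a union bound give uniform consistency.

Split $O_i$ into $O_i-p(X_i)$ and $p(X_i)$. The first part enters the integral with weight $\int_{\mathcal B}\gamma/N_{\mathcal B}$. Uniformly in $i$, this weight is $n^{-1}\{\gamma(X_i)/\pi(X_i)+o_p(1)\}$. A conditional variance bound yields the stated leading term.

For the second part, condition on the bin memberships. The bin mean of $p(X_i)$ has expectation $p_{\mathcal B}=\int_{\mathcal B}p\pi/\int_{\mathcal B}\pi$ and variance $O(h^2/N_{\mathcal B})$. Its fluctuations contribute $O_p(h/\sqrt n)$ in total.

On each bin, $p_{\mathcal B}-p$ is $O(h)$ and integrates to zero against $\pi$, while $\gamma/\pi$ varies by $O(h)$. Hence $\int_{\mathcal B}\gamma'(p_{\mathcal B}-p)=O(h^3)$. The total bias is $O(h^2)=o(n^{-1/2})$. ∎

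The true cell probabilities are bounded away from zero on compact sets. A second-order expansion of $a_j$ and Lemma B.1 therefore give

$$
\hat M(\theta_0)=\frac1n\sum_i\xi_i+o_p(n^{-1/2}). \tag{B.1}
$$

After a change of variables, $d$ enters $\hat M$ only through the smooth function $\omega(x+d)$. With probability approaching one, $\hat M$ is thus continuously differentiable, and

$$
\sup_\Theta\big(|\hat M-M|+|\partial_\theta\hat M-\partial_\theta M|\big)=O_p(n^{-1/3}). \tag{B.2}
$$

**Lemma B.2.** *Under the assumptions of Theorem 4.1, suppose $\theta_0$ is an isolated zero of $M$ for some $J$. Then $\hat\theta\to_p\theta_0$ for every sufficiently large fixed $J$.*

*Proof.* If all the moments vanish at $(d,t)$, then $R_1(x-d;t)=R_0(x;t)$ on $I$. By Assumption 5 this holds on $\mathbb R$, and (A.7) gives $(d,t)=\theta_0$.

For large $J$, the sets $\{\theta\in\Theta:M(\theta)=0\}\setminus\{\theta_0\}$ are compact. They decrease in $J$ and have empty intersection, so they are eventually empty. Consistency follows from (B.2). ∎

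### B.2 Proof of Theorem 4.1

(i) By (2.2), $\partial_\theta M(\theta_0)=\Gamma$. The rank condition and Assumption 5 make $f$ and $S$ linearly independent on $I$. So $\Gamma$ has rank two for large $J$, and $\theta_0$ is an isolated zero. Lemma B.2 gives consistency.

The first-order condition, with (B.1) and (B.2), gives

$$
\hat\theta-\theta_0=-(\Gamma'\Gamma)^{-1}\Gamma'\,\frac1n\sum_i\xi_i+o_p(n^{-1/2}).
$$

The $\xi_i$ are bounded and centered, so the central limit theorem applies. Expanding $\hat\tau$ in $(\hat p,\hat\rho)$ and using Lemma B.1 gives a linear representation of the same kind.

(ii) Suppose $S=\kappa f$, where necessarily $\kappa>0$. Move $(\delta,\rho)$ in the direction $(-\kappa,1)$. Move $F$ in the direction $h(x)=B_0(F(x),q(x);\rho)$, and hold $q$ fixed. Then

$$
\dot p_{10}=(1-C_u)h(x)-C_\rho=0,\qquad
\dot p_{11}=C_u\{h(x+\delta)-S(x+\delta)\}+C_\rho=0.
$$

The copula derivatives are evaluated at $(F(x),q(x))$ in the first expression and at $(F(x+\delta),q(x))$ in the second. Thus the score for $(-\kappa,1)$ is minus the score for $h$, and the latter is square integrable.

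A perturbation $\tilde h$ of $F$ alone changes the treated cells by $\pm C_u\tilde h(x+\delta)$ and the untreated cells by $\pm(1-C_u)\tilde h(x)$. Its squared score norm is therefore $\int\tilde h^2d\mu$ for a locally finite measure $\mu$.

The space $C_c^\infty(\mathbb R)$ is dense in $L^2(\mu)$. Its elements are admissible perturbations because $f$ is positive and continuous. So the score for $(-\kappa,1)$ lies in the closed span of the nuisance scores. Both entries of this direction are nonzero, which proves the claim. ∎

### B.3 Proof of Proposition 4.1

Suppose $f=\kappa S$ with $\kappa>0$. Take $H$ from Lemma A.2 with $\rho\in K$, and put $G=H\circ F$. Then $G'(x)=\kappa\{e_1(x-\delta)+e_0(x)\}$, where

$$
e_j(x)=H'(F(x+j\delta))\,B_j(F(x+j\delta),q(x);\rho)>0.
$$

By (A.3), $e_1(x)+e_0(x)\ge c-L|G(x+\delta)-G(x)|$. For $y<z$, let $V=G(z+|\delta|)-G(y-|\delta|)$. Since $G$ is increasing,

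$$
V\ \ge\ \kappa\int_y^z(e_1+e_0)\ \ge\ \kappa\{c(z-y)-L|\delta|V\}.
$$

Thus $V\ge c'(z-y)$ for some $c'>0$, and (A.6) holds.

This contradicts the conditions of Theorems 2.1 and 2.2(ii). For $H=\Phi^{-1}$, it gives $Ee^{c\varepsilon^2}<\infty$ for some $c>0$, contrary to the Gaussian hypothesis. For the Frank and Plackett families, the $e_j$ are also bounded above. Then $\operatorname{logit}F$ is Lipschitz, contrary to the condition of Theorem 2.2(iii). ∎

### B.4 Proof of Theorem 4.2

Write $\sigma=\sigma_\rho$. Normal errors satisfy (1.2), so a tail condition holds.

(i) By (A.1),

$$
\frac{S(x)}{f(x)}=\frac{\lambda(Z_1(x-\delta;\rho))+\lambda(-Z_0(x;\rho))}{\sigma\beta_1}.
$$

Both $Z_j(\cdot;\rho)$ are affine with slope $(\alpha_1-\rho\beta_1)/\sigma$. The ratio is constant if this slope is zero, and unbounded otherwise.

(ii) For $k=1$, apply Theorem 4.1. Now let $\alpha_1=\rho\beta_1$, so that

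$$
Z_j(x;\rho)=z_j=\frac{\alpha_0-\rho\beta_0-j\rho\beta_1\delta}{\sigma}.
$$

Note that $k=3$ exactly when $z_1=-z_0$.

We differentiate (A.1) at $t=\rho$. The first derivatives $\partial_tA_j$ are constant in $x$. Hence $\partial_tZ_j=-\beta_1x/\sigma+\text{constant}$, and

$$
\partial_t^2A_1=\frac{\lambda'(z_1)\beta_1}{\sigma^2}x+\text{constant},\qquad
\partial_t^2A_0=\frac{\lambda'(-z_0)\beta_1}{\sigma^2}x+\text{constant}. \tag{B.3}
$$

It follows that $\partial_t^2Z_j$ is affine in $x$, and so

$$
\partial_t^3A_1=-\frac{\lambda''(z_1)\beta_1^2}{\sigma^3}x^2+\text{affine},\qquad
\partial_t^3A_0=\frac{\lambda''(-z_0)\beta_1^2}{\sigma^3}x^2+\text{affine}. \tag{B.4}
$$

Since $\lambda''>0$, the two slopes in (B.3) agree exactly when $k=3$. The two leading coefficients in (B.4) never agree.

Expand $A_1(x-d;\rho+e)-A_0(x;\rho+e)$ in powers of $e$. The terms of order below $k$ are constant in $x$, and the term of order zero is $\beta_1(\delta-d)$. The coefficient of $e^k$ is a polynomial in $x$ of exact degree $k-1$, whose leading coefficient does not depend on $d$. The remainder is $O(|e|^{k+1})$ uniformly on compact sets.

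For large $J$, the vectors $\int\omega$, $\int x\omega$ and $\int x^2\omega$ are linearly independent. Some combination of the $\omega_j$ therefore annihilates polynomials of degree below $k-1$ but not $x^{k-1}$. This gives $|M(d,\rho+e)|\ge c|e|^k$ for small $e$. A test function with nonzero integral gives $|d-\delta|\le c'(|M|+|e|)$. Hence, near $\theta_0$,

$$
|M(\theta)|\ge c''|\theta-\theta_0|^k.
$$

Lemma B.2 now gives consistency. Since $|\hat M(\hat\theta)|\le|\hat M(\theta_0)|$, (B.1) and (B.2) imply

$$
c''|\hat\theta-\theta_0|^k\le O_p(n^{-1/2})+O_p(n^{-1/3})\,|\hat\theta-\theta_0|.
$$

For both $k=2$ and $k=3$, this gives $\hat\theta-\theta_0=O_p(n^{-1/(2k)})$.

(iii) We construct a smooth path of bivariate probit models with correlation $\rho+e$ and the true first stage. For $k=1$, keep $F$ and take $\delta_e=\delta+e$.

For $k\ge2$, let $P_j(x;e)$ be the Taylor polynomial of $A_j(x;\rho+e)$ in $e$ of order $k-1$. By the calculation above, $P_0$ and $P_1$ are affine in $x$ with a common slope, which is positive for small $e$. They are therefore the untreated and treated outcome indices of a bivariate probit model. Its treatment coefficient is $P_1-P_0$ divided by the slope:

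$$
\delta_e=\delta-\frac{\lambda(z_1)+\lambda(-z_0)}{\sigma\beta_1}\,e+O(e^2).
$$

The exact functions $A_j(x;\rho+e)$ reproduce the true cell probabilities. Along our path, the first $k-1$ derivatives of each $p_{yd}(x;e)$ therefore vanish at $e=0$.

Each $p_{yd}(x;e)$ is the integral of a normal density over a fixed quadrant. For small $e$ it is at least $\exp\{-c(1+x^2)\}$. Differentiating in $e$ multiplies the integrand by a polynomial in $x$ and the integration variable.

The moments of a standard normal vector, conditional on an event of probability $P$, are bounded by constants times powers of $1+\log(1/P)$. Thus each ratio $\partial_e^jp_{yd}/p_{yd}$ is bounded by a polynomial in $|x|$, uniformly for small $e$. The same is then true of $\partial_e^k\sqrt{p_{yd}}$. By Taylor's theorem and the moment assumption,

$$
E\sum_{y,d}\Big(\sqrt{p_{yd}(X;e)}-\sqrt{p_{yd}(X;0)}\Big)^2=O(e^{2k}).
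$$

The total variation distance between the two sample distributions is therefore $O(\sqrt n\,|e|^k)$. Taking $e=c_0n^{-1/(2k)}$ with $c_0$ small completes the proof. ∎
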